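# Particle gradient descent is optimal for star displacement convex functions in logarithmic dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Daneshmand, Lee and Jin showed that particle gradient descent reaches accuracy $\epsilon$ with $O(\epsilon^{-2})$ particles and $O(\epsilon^{-2})$ gradient evaluations, and asked for oracle lower bounds. The convexity that their analysis uses is *star displacement convexity*. We prove that, for Lipschitz functions in this class on the unit ball of $\mathbb R^d$, every randomized first-order method needs $\widetilde\Omega(\epsilon^{-2d/(d+2)})$ queries. Once $d\ge\log(1/\epsilon)$, the complexity is exactly $\Theta(\epsilon^{-2})$. In that regime we also construct objectives that satisfy their approximation hypothesis and require both $\Omega(\epsilon^{-2})$ particles and $\Omega(\epsilon^{-2})$ queries. Displacement convex functions need only $O(d\log(1/\epsilon))$ queries for $d\ge2$, so the two classes are exponentially separated.

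## 1 Introduction

Many problems in sampling, signal recovery and neural network training minimize a function $F$ of a probability measure. Particle methods replace this problem by

$$\min_{x_1,\dots,x_n}F\Big(\frac1n\sum_{i=1}^n\delta_{x_i}\Big)$$

and move the points $x_i$ along the gradient.

Daneshmand, Lee and Jin [1] gave guarantees for this method with finitely many particles. They introduced star displacement convexity, a convexity inequality along optimal transport paths to a minimizer. For Lipschitz functions with this property, they proved that $O(\epsilon^{-2})$ iterations suffice. If $F$ is also Lipschitz in a maximum mean discrepancy (MMD), then $O(\epsilon^{-2})$ particles suffice. Charging $nd$ for each iteration gives their total cost of $O(d/\epsilon^4)$. They left oracle lower bounds open.

On a bounded domain one might expect a large improvement. A Lipschitz convex function on the unit ball can be minimized with $O(d\log(1/\epsilon))$ queries, so the rate $\epsilon^{-2}$ is optimal only when $d$ is polynomial in $1/\epsilon$. The same holds for displacement convex functions when $d\ge2$, whatever the number of particles. Star displacement convex functions behave differently.

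### 1.1 Main contributions

**Optimization error.** We prove a lower bound with exponent $2d/(d+2)$ in every dimension (Theorem 4.1). It holds for randomized algorithms that receive exact values and gradients. It matches particle gradient descent up to a constant when $d\ge\log(1/\epsilon)$.

**Approximation error.** The MMD hypothesis does not make the problem easier in this regime. On a single family of objectives, both the particle count and the iteration count of [1] are optimal (Theorem 5.1).

| Function class | Dimension | Queries |
|---|---|---|
| displacement convex | $d\ge2$ | $O(d\log(1/\epsilon))$ |
| star displacement convex and $C^1$ | any | $O(d\log(1/\epsilon))$ |
| star displacement convex | any | $\widetilde\Omega(\epsilon^{-2d/(d+2)})$ and $O(\epsilon^{-2})$ |
| star displacement convex, with or without the MMD hypothesis | $d\ge\log(1/\epsilon)$ | $\Theta(\epsilon^{-2})$ |

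*Table 1. Complexity for 1-Lipschitz functions on the unit ball, in the worst case over $n$. The lower bounds are new. The upper bounds follow from known results (Section 3).*

## 2 Related works

Oracle lower bounds for convex optimization go back to Nemirovski and Yudin [2]. Braun, Guzmán and Pokutta [3] treat randomized algorithms by bounding the information in each answer, and we follow that principle.

A Euclidean problem can be embedded in Wasserstein space through translations. Nylöf et al. [4] use such a reduction to obtain optimal bounds for smooth composite problems, for deterministic methods in sufficiently high dimension. For Lipschitz problems this reduction cannot give more than $O(d\log(1/\epsilon))$. One can also encode a convex function in the sorted positions of particles on a line. This gives $\epsilon^{-2}$ on an unbounded line. In a bounded interval, $n$ ordered particles can move independently by only about $1/n$, and the standard construction gives the exponent $2/3$. The lower bounds for geodesically convex optimization in [5, 6] exploit negative curvature, whereas Wasserstein space is nonnegatively curved.

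Cavagnari, Savaré and Sodini [7] proved that continuous displacement convex functionals in dimension $d\ge2$ are convex along all couplings. Parker [8] proved this for differentiable functionals in any dimension. These results are the reason to look for hard instances in the star class.

Euclidean star-convex optimization is studied in [9, 10]. Star displacement convexity is a case of the aiming condition of [11], with a permutation orbit as the set of minimizers.

Our construction adapts the pyramids used to solve scalar differential inclusions [12, 13]. We make them quantitative and use them to limit what an oracle reveals. We also use an anti-concentration argument for nearly tied solutions as in [14], the random binning kernels of [15], and a projection argument similar to that of [16].

## 3 Star displacement convex functions

### 3.1 Optimal transport

Let $B$ be the closed unit ball of $\mathbb R^d$, let $n\ge2$, and put $X=B^n$. A configuration $x\in X$ represents the measure $\mu_x=\frac1n\sum_i\delta_{x_i}$. We call the components $x_i\in\mathbb R^d$ of a vector its *blocks*. We write $|\cdot|$ for the Euclidean norm, and also use the dual pair of norms

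$$\|x\|=\max_i|x_i|,\qquad \|g\|_*=\sum_i|g_i|.$$

A permutation $\sigma$ acts by relabeling particles, and

$$W_2(x,y)=n^{-1/2}\min_\sigma|x-\sigma y|.$$

Unlike [1], we keep the factor $n^{-1/2}$.

The *cell* of $u\in X$ is the set of configurations that the identity matches optimally to $u$:

$$C(u)=\{x\in X:\langle x,u\rangle\ge\langle x,\sigma u\rangle\text{ for all }\sigma\}.$$

It is convex and contains $u$. Moreover, $x\in C(u)$ if and only if $u\in C(x)$. If $u$ has distinct particles, the $n!$ congruent cells $\sigma C(u)$ cover $X$ and meet only along hyperplanes, which we call *walls*.

### 3.2 The function class and the oracle

A permutation-invariant function $F$ on $X$ is *star displacement convex* if it has a minimizer $u$ such that

$$F((1-t)x+tu)\le(1-t)F(x)+tF(u)\qquad(x\in C(u),\ 0\le t\le1).\tag{1}$$

Differentiating at $t=0$ gives the inequality used in [1], namely $\langle\nabla F(x),x-u\rangle\ge F(x)-F^*$, where $F^*=\min F$. The function is *displacement convex* if (1) holds for every $u\in X$. Let $\mathcal S_{n,d}$ be the class of star displacement convex functions that are 1-Lipschitz in $W_2$.

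A query at $x\in X$ returns $F(x)$ and a limit of gradients $\nabla F(x^k)$, where $x^k\to x$ in the interior of $X$. In particular, it may return $\nabla F(x)$ when this exists. Our bounds hold for every rule that selects the limit. A point is *$\epsilon$-optimal* if its value is at most $F^*+\epsilon$.

The next statement is [1, Theorem 5.1(b)] in this normalization.

**Proposition 3.1.** *For $F\in\mathcal S_{n,d}$, projected particle gradient descent finds an $\epsilon$-optimal point in $\lceil\epsilon^{-2}\rceil$ queries.*

### 3.3 When one particle suffices

Two subclasses are much easier. Part (a) below is a finite-particle consequence of the argument in [7].

**Proposition 3.2.** *Let $F\in\mathcal S_{n,d}$ and $\epsilon\le1/2$. Suppose that (a) $F$ is displacement convex and $d\ge2$, or (b) $F$ is continuously differentiable. Then a Dirac measure minimizes $F$, and $O(d\log(1/\epsilon))$ queries suffice.*

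Thus, for $d\ge2$, a function in $\mathcal S_{n,d}$ that needs more than one particle must be nonsmooth and must fail to be displacement convex.

## 4 Optimization of Lipschitz functions

Throughout, $c>0$ is a small absolute constant. The propositions and theorems are proved in the appendices.

**Theorem 4.1.** *Let $n\ge2$, $d\ge1$ and $\epsilon\le10^{-3}n^{-1/2-1/d}$. Consider a randomized algorithm that makes at most*

$$c\,\frac{nd}{d+\log n}\tag{2}$$

*queries. There is an $F\in\mathcal S_{n,d}$, with $F^*=0$ and a unique minimizing measure, on which its output is $\epsilon$-optimal with probability at most $2^{2-nd}$.*

Taking $n=\lfloor(10^3\epsilon)^{-2d/(d+2)}\rfloor$ gives a bound in terms of the accuracy.

**Corollary 4.2.** *For $\epsilon$ below an absolute constant, the number of queries needed to succeed with probability $1/2$, in the worst case over $n$, is*

$$\Omega\Big(\epsilon^{-2d/(d+2)}\min\Big\{1,\frac d{\log(1/\epsilon)}\Big\}\Big).$$

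*If $d\ge\log(1/\epsilon)$, it is $\Theta(\epsilon^{-2})$.*

The last claim follows from $\epsilon^{4/(d+2)}\ge e^{-4}$ and Proposition 3.1. At $d=\lceil\log(1/\epsilon)\rceil$, displacement convex functions need $O(d^2)$ queries, while star displacement convex functions need $\Theta(e^{2d})$.

The difficulty in the proof is to hide the minimizer $u$. The natural objective $W_2(\cdot,u)$ reveals $u$ in one query. Condition (1) also forces concave kinks whose positions depend on $u$. For example, merge the two closest particles of $u$ at their midpoint. Two optimal matchings then point in opposite directions, and a function with a unique minimizing measure must decrease along both.

We start from the gauge of the cell $C(u)$, centered at $u$. This function is constant on all walls, so its copies on different cells fit together. We then round it to a piecewise affine function whose slopes come from a fixed list, using finer pieces near the walls. An answer then carries $O(d+\log n)$ bits. A volume argument shows that a good output requires $\Omega(nd)$ bits.

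## 5 Approximation error

For a positive definite kernel $K$, let

$$\mathrm{MMD}_K^2(\mu,\nu)=\iint K\,d(\mu-\nu)\,d(\mu-\nu).$$

Call $F$ *MMD$_K$-Lipschitz* if $|F(\mu)-F(\nu)|\le\mathrm{MMD}_K(\mu,\nu)$ for all probability measures on $B$. For bounded $K$, this is the hypothesis under which [1, Proposition 6.2] bounds the approximation error by $O(n^{-1/2})$.

When $0\le K\le1$, moving one particle can change such a function by only $O(1/n)$. The gauge construction does not meet this constraint in high dimension. We therefore round $W_2(\cdot,u)$ itself, and use the gauge only to restore (1) in a thin layer around the walls.

**Theorem 5.1.** *Let $n\ge2$, $d\ge1$ and $\epsilon\le10^{-5}n^{-1/2-2/d}$. There are a continuous radial positive definite kernel $0\le K\le1$, depending only on $n$ and $d$, and a family of functions of probability measures on $B$ with the following properties.*

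*(a) Each $F$ in the family is MMD$_K$-Lipschitz. Its restriction to $n$-particle measures lies in $\mathcal S_{n,d}$ and attains the global minimum.*

*(b) For each $F$, no measure supported on at most $n/4$ points is $\epsilon$-optimal, whatever its weights.*

*(c) Every randomized algorithm that makes at most (2) queries in $X$ outputs an $\epsilon$-optimal configuration with probability at most $2^{2-nd}$ on some $F$ in the family.*

If $d\ge\log(1/\epsilon)$, we may take $n=\lfloor10^{-10}e^{-8}\epsilon^{-2}\rfloor$, since then $n^{-2/d}\ge e^{-4}$ and $\log n\le2d$.

**Corollary 5.2.** *For small $\epsilon$ and $d\ge\log(1/\epsilon)$, there are objectives satisfying (a), with $n=\Theta(\epsilon^{-2})$, that require $\Omega(\epsilon^{-2})$ particles and $\Omega(\epsilon^{-2})$ queries. If each query is charged $nd$, as in [1], the optimal total cost is $\Theta(d/\epsilon^4)$.*

## 6 Discussions

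Under the hypotheses that its proof uses, the $O(d/\epsilon^4)$ guarantee of [1] cannot be improved once the dimension is logarithmic in $1/\epsilon$. Under full displacement convexity in dimension $d\ge2$, one particle and $O(d\log(1/\epsilon))$ queries are enough.

In fixed dimension, a gap remains between the exponents $2d/(d+2)$ and $2$. Our model also has limits. Queries are made at $n$-particle measures, which is where star displacement convexity is defined. Corollary 5.2 counts full gradient evaluations and does not rule out savings from cheaper single-particle queries. Finally, the kernel in Theorem 5.1 has a bandwidth that shrinks with $n$ and $d$. A fixed smooth kernel may allow faster methods.

## References

[1] H. Daneshmand, J. D. Lee and C. Jin. Efficient displacement convex optimization with particle gradient descent. arXiv:2302.04753, 2023.

[2] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

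[3] G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.

[4] J. Nylöf, S. Nietert, J. Pallage, G. Ferrari-Trecate, D. Kuhn and J. Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468, 2026.

[5] C. Criscitiello and N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. COLT, 2023.

[6] C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

[7] G. Cavagnari, G. Savaré and G. E. Sodini. A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. arXiv:2305.05211, 2023.

[8] G. Parker. Some convexity criteria for differentiable functions on the 2-Wasserstein space. arXiv:2306.09120, 2023.

[9] J. C. H. Lee and P. Valiant. Optimizing star-convex functions. FOCS, 2016.

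[10] O. Hinder, A. Sidford and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.

[11] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. NeurIPS, 2023.

[12] A. Cellina. On minima of a functional of the gradient: sufficient conditions. *Nonlinear Analysis*, 1993.

[13] B. Dacorogna and P. Marcellini. *Implicit Partial Differential Equations*. Birkhäuser, 1999.

[14] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. STOC, 2004.

[15] A. Rahimi and B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

[16] M. Carrière, M. Cuturi and S. Oudot. Sliced Wasserstein kernel for persistence diagrams. ICML, 2017.

[17] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

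## Appendix A. Upper bounds

**Proof of Proposition 3.1.** Let $g$ be the vector returned at $x$. Passing to a subsequence that lies in one cell, we obtain a nearest relabeling $u'$ of $u$ with $\langle g,x-u'\rangle\ge F(x)-F^*$. Also $|g|^2\le1/n$. If $x^+$ is the projection of $x-n\epsilon g$ onto $X$, then

$$W_2^2(x^+,u)\le W_2^2(x,u)-2\epsilon(F(x)-F^*)+\epsilon^2.$$

Start at $x=0$, where $W_2^2(x,u)\le1$. Each step from a point that is not $\epsilon$-optimal decreases this quantity by more than $\epsilon^2$. Output the best queried point. ∎

**Proof of Proposition 3.2.** Let $\bar u=\frac1n\sum_iu_i$. We claim that the answer $g$ at $\mathbf z=(z,\dots,z)$, with $|z|<1$, satisfies

$$\Big\langle\sum_ig_i,\ z-\bar u\Big\rangle\ge F(\mathbf z)-F^*.\tag{3}$$

In case (a), consider a segment on which no two particles collide. Nearby points on it are optimally matched by the identity. Hence $F$ is locally convex, and therefore convex, on the segment. For $d\ge2$ such segments are dense, so $F$ is convex on $X$. Averaging over relabelings shows that $(\bar u,\dots,\bar u)$ is optimal, and (3) is the subgradient inequality.

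In case (b), symmetry makes all blocks $g_i$ equal. Since $\mathbf z\in C(u)$, (3) follows from (1).

We have $|\sum_ig_i|\le1$, so letting $z\to\bar u$ shows that $\delta_{\bar u}$ is optimal. Now run the center of gravity method in $B$ with the cuts (3). Until a query is $\epsilon$-optimal, all points of $B$ within distance $\epsilon$ of $\bar u$ survive. They have relative volume at least $(\epsilon/2)^d$. A cut through the centroid of a convex body retains at most $1-1/e$ of its volume [17], which gives the bound. ∎

## Appendix B. Rounding a convex function

For the rest of the paper, set

$$r=\tfrac14(2n)^{-1/d},\qquad a=r/60,\qquad\eta=a/9.$$

Call $u\in(B/2)^n$ *separated* if $|u_i-u_j|\ge2r$ for all $i\ne j$. Note that $\|x-u\|\le3/2$ for $x\in X$. Lipschitz constants refer to $\|\cdot\|$ unless another metric is named.

Let $\mathcal N$ be a maximal $\eta/4$-separated subset of $2B$ containing $0$. Our list of slopes is

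$$\mathcal D=\{g\in\mathcal N^n:\ \|g\|_*\le2,\ g\text{ has at most four nonzero blocks}\}.$$

It is permutation invariant and does not depend on $u$. Since $|\mathcal N|\le(1+16/\eta)^d$ and $|\mathcal D|\le(n|\mathcal N|)^4$,

$$\log|\mathcal D|=O(d+\log n).\tag{4}$$

**Lemma B.1.** *Let $u\in(B/2)^n$. Let $P:\mathbb R^{nd}\to\mathbb R$ be convex and 1-Lipschitz, with $P(u+\lambda z)=\lambda P(u+z)$ for $\lambda\ge0$. Let $U\subset X$ be nonempty and let $m:U\to(0,1]$ be 1-Lipschitz. Let $h(x)$ be the power of two in $(\eta^2m(x)/2,\ \eta^2m(x)]$. There is a 2-Lipschitz function $H$ on $\mathbb R^{nd}$ such that, for every $x\in U$:*

*(i) $P(x)-h(x)\le H(x)\le P(x)$;*

*(ii) $H(x)\in\langle g,x\rangle+\frac12h(x)\mathbb Z$ for some $g\in\mathcal D$;*

*(iii) $H(x+\lambda(x-u))\ge H(x)+\lambda(P(x)-a)$ for all $\lambda\ge0$.*

**Proof.** For $y\in U$, define

$$E(y)=\{g\in\mathcal D:\langle g,y-u\rangle\ge P(y)-6\eta\}.$$

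We first show that for every $z$ there is a $g\in E(y)$ with

$$\langle g,z\rangle\le P(y+z)-P(y)-\eta\|z\|.\tag{5}$$

Let $s$ be a subgradient of $P$ at $y$. Then $\|s\|_*\le1$, and $\langle s,y-u\rangle=P(y)$ by homogeneity. The dual unit ball is the convex hull of its elements with one nonzero block. By Carathéodory's theorem in $\mathbb R^2$, some $s'$ in this ball has at most three nonzero blocks and the same inner products as $s$ with $z$ and $y-u$.

Choose $q$ with one nonzero block, $\|q\|_*=1$ and $\langle q,z\rangle=\|z\|$. Round the nonzero blocks of $s'-2\eta q$ to $\mathcal N$, and call the result $g$. The rounding error is at most $\eta$ in $\|\cdot\|_*$, so (5) holds. Also $\|g-s'\|_*\le3\eta$, so $g\in E(y)$.

Now define the pyramids and their upper envelope:

$$\tau_y(x)=\min_{g\in E(y)}\Big(\langle g,x\rangle+h(y)\Big\lfloor\frac{P(y)-\langle g,y\rangle}{h(y)}\Big\rfloor\Big),\qquad H=\sup_{y\in U}\tau_y.$$

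Each $\tau_y$ is 2-Lipschitz. By (5),

$$\tau_y(x)\le P(x)-\eta\|x-y\|.$$

For $x\in U$ we also have $\tau_x(x)\ge P(x)-h(x)$. This proves (i) and the Lipschitz bound.

Fix $x\in U$. Only those $y$ with $\tau_y(x)\ge P(x)-h(x)$ affect the supremum. They satisfy

$$\|x-y\|\le h(x)/\eta\le\eta\,m(x).$$

Hence $m(y)\ge m(x)/2$, and $h(y)$ is a multiple of $h(x)/2$. The corresponding values $\tau_y(x)$ lie in a bounded subset of $\bigcup_{g\in\mathcal D}(\langle g,x\rangle+\frac12h(x)\mathbb Z)$, which is finite. So the supremum is attained, and (ii) follows.

Let $y$ attain it. Since $\|x-y\|\le\eta$, every $g\in E(y)$ satisfies

$$\langle g,x-u\rangle\ge P(y)-8\eta\ge P(x)-9\eta=P(x)-a.$$

Evaluating $\tau_y$ at $x+\lambda(x-u)$ gives (iii). ∎

## Appendix C. The two objectives

Fix a separated $u$, and write $C=C(u)$.

### C.1 The rounded gauge

If $\|x-u\|\le r$, then $x\in X$ and each $u_i$ is a nearest target to $x_i$, so $x\in C$. Therefore

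$$P(x)=r\inf\{\lambda>0:\ x-u\in\lambda(C-u)\}$$

satisfies the hypotheses of Lemma B.1. Put $\Delta=r-P$. This function is positive on $\operatorname{int}C$ and zero on $\partial C$. Every $x\in C$ can be written as

$$x=\frac{\Delta(x)}r\,u+\Big(1-\frac{\Delta(x)}r\Big)v\quad\text{with }v\in\partial C.\tag{6}$$

Apply Lemma B.1 with $U=\operatorname{int}C$ and $m=\Delta$, obtaining $H$ and $h$. By (i) and continuity, $H=r$ on $\partial C$.

Restrict $P$, $\Delta$ and $H$ to $C$, and extend them to $X$ by permutation invariance. We keep the same names. The extensions are well defined because these functions are constant on $\partial C$. Cutting a segment at the walls shows that their Lipschitz constants are unchanged. We have $H\le P\le r$ on $X$. Equality holds on $\partial X$. It also holds at every configuration with two equal particles, since such a configuration lies on a wall.

Define

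$$f_1=\max\{H-a,\ P/2\}.$$

**Lemma C.1.** *The function $f_1$ is nonnegative and 2-Lipschitz. It vanishes exactly at the relabelings of $u$ and satisfies (1).*

**Proof.** Only (1) needs an argument. For $x\in\operatorname{int}C$ and $x_\lambda=x+\lambda(x-u)\in C$ with $\lambda\geq 0$, parts (i) and (iii) give

$$H(x_\lambda)-a\ge(1+\lambda)(H(x)-a).$$

The function $P/2$ satisfies the same inequality, so $f_1$ does too. This is (1) with $t=\lambda/(1+\lambda)$. ∎

### C.2 The rounded Wasserstein distance

Put $b=r/(20\sqrt n)$ and $W(x)=W_2(x,u)$. Apply Lemma B.1 to $P_0(x)=|x-u|/\sqrt n$, with $U=X$ and $m\equiv rb/n$. This gives a function $H_0$ with a constant mesh $h_0\le rb/n$. Define

$$Q(x)=\min_\sigma H_0(\sigma x),\qquad R=(H-r+b)_+,$$

$$G=Q-a+\frac{10}rR,\qquad f_2=\max\{G,\ W/2\}.$$

Then $W-h_0\le Q\le W$ and $0\le\frac{10}rR\le\frac1{2\sqrt n}$. Consequently,

$$\big|f_2-\max\{W-a,\ W/2\}\big|\le1/\sqrt n.\tag{7}$$

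**Lemma C.2.** *The function $f_2$ is nonnegative and $(21/r)$-Lipschitz. It vanishes exactly at the relabelings of $u$ and satisfies (1).*

**Proof.** The Lipschitz constant is at most $2+20/r\le21/r$. Since $R(u)=0$, we have $G(u)<0$, which gives the claim about zeros.

Let $x\in\operatorname{int}C$ and $x_\lambda=x+\lambda(x-u)$. We show that

$$G(x_\lambda)\ge(1+\lambda)G(x)\quad\text{for all small }\lambda>0.\tag{8}$$

*Suppose $R(x)>0$.* Then $P(x)>r-b$. By (iii), $R$ increases by at least $\lambda(r-b-a)\ge\lambda r/2$. The function $Q$ decreases by at most $3\lambda$. Hence $G$ increases by at least $2\lambda$. Since $G\le2$, (8) follows.

*Suppose $R(x)=0$.* By (i), $(1+\eta^2)\Delta(x)\ge b$. So $\Delta(y)>b/2$ for all $y$ near $x$. For such $y$ and $\sigma\ne\mathrm{id}$, (6) gives

$$|y-\sigma u|^2-|y-u|^2=2\langle y,u-\sigma u\rangle\ge\frac{\Delta(y)}r|u-\sigma u|^2\ge4rb.$$

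Here we used $|u-\sigma u|^2\ge8r^2$. The two distances sum to at most $3\sqrt n$, so

$$P_0(\sigma^{-1}y)-P_0(y)\ge\frac{4rb}{3n}>h_0.$$

Thus $Q=H_0$ near $x$. Using $R\ge0$, (i) and (iii),

$$G(x_\lambda)\ge H_0(x_\lambda)-a\ge(1+\lambda)(H_0(x)-a)=(1+\lambda)G(x).$$

Finally, fix $v\in C$. By (8), the continuous function $s\mapsto G(u+s(v-u))/s$ has nonnegative lower right derivative on $(0,1)$. It is therefore nondecreasing on $(0,1]$. Since $W$ is linear on the same segment, $f_2$ satisfies (1). ∎

### C.3 The possible gradients

**Lemma C.3.** *On $\{P>3a\}$, we have $f_1=H-a$, and every limit of gradients lies in $\mathcal D$. On $\{W>3a\}$, we have $f_2=G$, and every limit of gradients lies in $\mathcal D+\frac{10}r\mathcal D$.*

**Proof.** The identities follow from $h,h_0\le a/2$. Both regions are relatively open and both lists are finite. So it suffices to consider gradients at points of $\operatorname{int}X$.

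At $x\in\partial C\cap\operatorname{int}X$, take the symmetric second difference with increment $t(u-x)$, for small $t>0$. We have $H(x)=r$, $H\le r$ and $H(x+t(u-x))\le(1-t)r$. So the second difference is at most $-rt$ for $H$, and also for $R$. It is at most $6t$ for $Q$, hence at most $-4t$ for $G$. Neither $H$ nor $G$ is differentiable at $x$.

Near an interior point of a cell, the meshes are bounded below. By (ii), the function under consideration agrees at each nearby point with one of finitely many affine functions, whose slopes are in the stated list. Suppose it has a gradient at $x$. By continuity, for every direction $z$ this gradient has the same inner product with $z$ as one of these slopes. Since $\mathbb R^{nd}$ is not a finite union of proper subspaces, the gradient equals one of the slopes. ∎

## Appendix D. The query lower bounds

If $\xi$ is uniform in $B$, then for all $z\ne0$, $t\in\mathbb R$ and $s>0$,

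$$\Pr\big(|\langle\xi,z\rangle-t|\le s\big)\le ds/|z|.\tag{9}$$

Indeed, $B$ contains the double cone over its equatorial section, so a one-dimensional marginal has density at most $d/2$.

Let $\Pr_0$ be the uniform law on $(B/2)^n$. A ball of radius $2r$ has $1/(2n)$ times the volume of $B/2$. Drawing particles one at a time shows that $u$ is separated with probability at least $2^{-n}$. From now on, draw $u$ from $\Pr_0$ conditioned on separation.

**Lemma D.1.** *Let $f$ be $f_1$ or $f_2$. There is an $M\ge2$ with $\log M=O(d+\log n)$ for which the following holds. For every $x\in X$, there is a set $A(x)$ of at most $M$ answers, independent of $u$, such that with probability at least $1-2\cdot4^{-nd}$ we have $f(x)>a$ and every admissible answer at $x$ lies in $A(x)$.*

**Proof.** We discard two sets of separated configurations $u$, each of $\Pr_0$-measure at most $8^{-nd}$. After conditioning, their total probability is at most $2\cdot2^n8^{-nd}\le2\cdot4^{-nd}$.

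*Step 1: small values are unlikely.* For $f_1$, discard the event $P(x)\le3a$. It is empty unless $x$ has distinct particles. On this event, after relabeling $u$,

$$x=\tfrac{19}{20}u+\tfrac1{20}v\quad\text{with }v\in C(u).$$

Both $u$ and $v$ lie in the convex set $C(v)$. Hence $x\in C(v)$, which means $v\in C(x)$. So some relabeling of $u$ lies in $(20x-C(x))/19$. This set has volume $19^{-nd}\operatorname{vol}(X)/n!$. Summing over relabelings bounds the measure of the event by $(2/19)^{nd}\le8^{-nd}$.

For $f_2$, discard the event $W(x)\le3a$ instead. A Euclidean ball of radius $s\sqrt n$ in $\mathbb R^{nd}$ has volume at most $(\sqrt{2e}\,s)^{nd}\operatorname{vol}(X)$. This follows from $\Gamma(1+d/2)\le d^{d/2}$ and $\Gamma(1+t)\ge(t/e)^t$. The event therefore has measure at most

$$n!\,(6a\sqrt{2e})^{nd}\le(\sqrt{2e}/40)^{nd}\le8^{-nd}.$$

Outside the discarded event, $f(x)>a$. By Lemma C.3, at most $|\mathcal D|^2$ vectors can be returned.

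*Step 2: the mesh at $x$ has few possible values.* Define

$$\rho=\min\Big\{1-\|x\|,\ \tfrac12\min_{i\ne j}|x_i-x_j|\Big\},\qquad\zeta=\frac{8^{-nd}}{nd\,(n!)^2}.$$

The point $x$ is within distance $\rho$ of $\partial X$ or of a configuration with a collision. Hence $\Delta(x)\le\rho$. If $\rho=0$, then $H(x)=r$ and we discard nothing more.

Otherwise, discard the event $\Delta(x)\le\zeta r\rho/2$. On this event, relabel $u$ so that $x\in C$. The point $v$ in (6) satisfies $\|x-v\|\le\zeta\rho<\rho$. So $v\notin\partial X$, and $v$ lies on a wall $\langle v,u-\sigma u\rangle=0$. We have $\|u-\sigma u\|_*\le n$. In the original labeling, there are therefore permutations $\sigma\ne\sigma'$ with

$$|\langle\sigma x-\sigma'x,u\rangle|\le n\zeta\rho.$$

Some block of $\sigma x-\sigma'x$ has length at least $2\rho$. Condition on the other blocks of $u$ and apply (9). Each pair of permutations contributes at most $nd\zeta$, so the event has measure at most $8^{-nd}$.

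Outside it, $\zeta r\rho/2<\Delta(x)\le\rho$. Thus $h(x)$ is one of $O(nd+n\log n)$ powers of two, from a list determined by $x$.

*Step 3: counting values.* Given $h(x)$, part (i) places $H(x)$ in $[r-3h(x)/\eta^2,\ r]$. By (ii), it has at most $|\mathcal D|(6/\eta^2+1)$ possible values. Likewise, $Q(x)\in[-1,2]$ has at most $|\mathcal D|(6/h_0+1)$ possible values. These numbers determine $f(x)$ by Lemma C.3. Both $1/\eta$ and $1/h_0$ are at most $n^{O(1)}$, so (4) completes the proof. ∎

**Proof of Theorem 4.1.** Fix a deterministic algorithm that makes $T\le nd/\log_2M$ queries. Build a tree by following, at each query $x$, all answers in $A(x)$. Label the leaves by the outputs. This tree does not depend on $u$, and it has at most $2M^T$ nodes.

Apply Lemma D.1 at every node. Its conclusion holds at all of them, except with probability at most

$$4M^T4^{-nd}\le2^{2-nd}.$$

When it holds at all nodes, the actual run stays in the tree and its output has $f>a$. For a randomized algorithm, apply this bound for each seed and average. Some fixed $u$ then gives probability at most $2^{2-nd}$ of an output with $f\le a$. This argument applies to both $f_1$ and $f_2$.

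Since $\min_\sigma\|x-\sigma y\|\le\sqrt n\,W_2(x,y)$, Lemmas C.1 and C.2 show that

$$F_1=\frac{f_1}{2\sqrt n}\qquad\text{and}\qquad F_2=\frac{rf_2}{21\sqrt n}$$

belong to $\mathcal S_{n,d}$. As $r\ge n^{-1/d}/8$, the threshold for $F_1$ satisfies $a/(2\sqrt n)\ge10^{-3}n^{-1/2-1/d}$. ∎

## Appendix E. Proof of Theorem 5.1

The family consists of extensions of the functions $F_2$. Their threshold satisfies

$$\frac{ra}{21\sqrt n}\ge10^{-5}n^{-1/2-2/d},$$

so Appendix D proves (c).

**Part (a).** Put $w=r/(2n^3d)$, let $\xi$ be uniform in $B$, and define

$$K(z,z')=\mathbb E\big(1-|\langle\xi,z-z'\rangle|/w\big)_+.$$

Partition $\mathbb R$ into intervals of length $w$ with a uniform random offset. Their preimages under $\langle\xi,\cdot\rangle$ are slabs. The number $K(z,z')$ is the probability that $z$ and $z'$ share a slab, so $K$ is positive definite. It is also continuous, radial and between $0$ and $1$.

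Fix $x,y\in X$. Match as many particles of $x$ to particles of $y$ as possible within each slab. Let $k$ be the number of unmatched particles of $x$, and let $\bar k$ be its mean over the offset for given $\xi$. If $n_J(x)$ counts the particles of $x$ in slab $J$, then

$$n^2\,\mathrm{MMD}_K^2(\mu_x,\mu_y)=\mathbb E\sum_J\big(n_J(x)-n_J(y)\big)^2\ge2\,\mathbb E\,\bar k.\tag{10}$$

By (9), with probability at least $1/2$,

$$|x_i-y_j|\le2n^2d\,|\langle\xi,x_i-y_j\rangle|\quad\text{for all }i,j.$$

Fix such a $\xi$. We claim that

$$|f_2(x)-f_2(y)|\le21\sqrt{\bar k/n}.\tag{11}$$

*Suppose $\bar k\ge1$.* Particles matched within a slab are at distance at most $r/n$. Hence

$$W_2^2(x,y)\le4\bar k/n+r^2/n^2\le5\bar k/n.$$

By (7), $|f_2(x)-f_2(y)|\le W_2(x,y)+2/\sqrt n$, which gives (11).

*Suppose $\bar k<1$.* Label both configurations in increasing order of $\langle\xi,\cdot\rangle$. If an interval endpoint falls strictly between $\langle\xi,x_i\rangle$ and $\langle\xi,y_i\rangle$, then the particle counts to its left differ, so $k\ge1$. It follows that $|\langle\xi,x_i-y_i\rangle|\le w\bar k$ for every $i$. Thus $\|x-y\|\le r\bar k/n$, and Lemma C.2 gives (11).

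Together, (10) and (11) yield $|f_2(x)-f_2(y)|\le21\sqrt n\,\mathrm{MMD}_K(\mu_x,\mu_y)$. So $F_2$ is MMD$_K$-Lipschitz on $n$-particle measures. Extend it by

$$F(\mu)=\min_{x\in X}\big\{F_2(x)+\mathrm{MMD}_K(\mu,\mu_x)\big\}.$$

This function is MMD$_K$-Lipschitz, agrees with $F_2$ on $n$-particle measures, and has minimum $0$.

**Part (b).** Suppose that $\mu$ is supported on at most $n/4$ points and $F(\mu)\le\epsilon$. Then some $x$ satisfies

$$\mathrm{MMD}_K(\mu,\mu_x)\le\epsilon\qquad\text{and}\qquad W(x)\le2a=r/30.$$

Label $x$ optimally against $u$. At most $n/225$ indices have $|x_i-u_i|>r/2$. The open balls of radius $r$ around the $u_i$ are disjoint, so at most $n/4$ of them meet the support of $\mu$. Let $I$ be the set of remaining indices, so that $|I|\ge n/2$.

The points $x_i$ with $i\in I$ are at distance at least $r/2$ from each other and from the support of $\mu$. At such distances, (9) gives $K\le n^{-3}$. Hence the function $\varphi=\sum_{i\in I}K(x_i,\cdot)$ satisfies

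$$\|\varphi\|_K^2\le2|I|,\qquad\int\varphi\,d(\mu_x-\mu)\ge|I|\Big(\frac1n-\frac1{n^3}\Big)\ge\frac{|I|}{2n},$$

where $\|\cdot\|_K$ is the norm of the reproducing kernel Hilbert space. The Cauchy–Schwarz inequality now gives

$$\mathrm{MMD}_K(\mu,\mu_x)\ge\frac1{4\sqrt n}>\epsilon,$$

a contradiction. ∎
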